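# Sharp Limits of a Kronecker Flow Layer with Unrestricted Row and Column Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker flow generates an $n\times p$ weight matrix from i.i.d. noise by applying one invertible map to every column and another to every row. We ask how much can be gained by making both maps arbitrarily expressive, when $n$ and $p$ are large and comparable. For Gaussian targets with random eigenvectors, bounded condition number and non-vanishing spectral spread, the KL error remains of order $np$. In the limit of weak correlation, the best flow removes exactly half of the mean-field error. We also study Catoni's PAC-Bayes objective with a fixed isotropic Gaussian prior, when the inverse temperature is a small multiple of $np$. If the optimal posterior attains the value $x$, a Kronecker flow asymptotically attains $x\log(e/x)$, and this is optimal in the worst case over bounded risk functions. These losses are due to weight sharing: they vanish if a single column is given its own map.

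## 1 Introduction

Variational inference and PAC-Bayes learning both minimize an expected loss plus a KL divergence over distributions on weights. Factorized distributions are cheap, but can be measurably suboptimal (Ujváry et al., 2023). Huang et al. (2020) introduced the *Kronecker flow* as a scalable alternative. They obtained tighter PAC-Bayes bounds as they moved from factorized noise to linear and then nonlinear row and column maps. It is natural to ask where this progression ends.

Existing negative results do not answer this question. Huang et al. show that diagonal Kronecker covariances miss some diagonal covariances, and they note blind spots when the two maps are triangular. Liu et al. (2026) show that a generic covariance has positive divergence from the set of Kronecker products. Lower bounds for other flows exploit the form of the maps: planar or Householder layers (Kong and Chaudhuri, 2020), affine couplings (Koehler et al., 2021), or a constant Jacobian determinant (Draxler et al., 2024).

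With unrestricted maps there are no parameters to count. Nor is there an obstruction in the weak topology, since Kronecker flows turn out to be weakly dense. To our knowledge, no quantitative KL lower bound was known for this family. Our contributions, for one layer with comparable $n$ and $p$, are as follows.

1. We show that on generic Gaussian targets, the best Kronecker flow leaves half of the mean-field error in the limit of weak correlation.
2. We prove an $\Omega(np)$ lower bound for generic Gaussian targets of any bounded condition number.
3. We determine the worst-case value $x\log(e/x)$ of Catoni's objective in an overparameterized regime. The largest additive loss is $1/e$, and the multiplicative loss is unbounded.

## 2 Background

Let $d=np$. We identify a matrix $W$ with the vector of its rows $W_1,\dots,W_n\in\mathbb R^p$, and write $W_{:j}$ for its columns. A $d\times d$ matrix $H$ then has $p\times p$ blocks $H_{ik}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\gamma_r$ for the standard Gaussian on $\mathbb R^r$, and $\gamma=\gamma_d$. Shannon entropy is $\mathrm{Ent}$. The *total correlation* of a law $\mu$ with marginals $\mu_1,\dots,\mu_n$ is $\mathrm{TC}(\mu)=\mathrm{KL}(\mu\|\bigotimes_i\mu_i)$.

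All limits are taken as $n,p\to\infty$ with $n/p$ bounded above and below. Constants $c,C>0$ may depend on the fixed parameters. Constants and $o(\cdot)$ terms never depend on the flow.

### 2.1 Variational inference with Gaussian targets

After rescaling, a centered Gaussian has the form $\pi=\mathcal N(0,(I-H)^{-1})$ with $\operatorname{tr}H=0$. Set
$$\sigma^2=\tfrac1d\operatorname{tr}H^2,\qquad \Delta=\mathrm{KL}(\gamma\|\pi)=-\tfrac12\log\det(I-H).$$
Any $q$ at finite divergence from $\pi$ has finite second moments, and
$$\mathrm{KL}(q\|\pi)=\Delta+\mathrm{KL}(q\|\gamma)-\tfrac12\mathbb E_q\langle W,HW\rangle.\tag{1}$$

We call $H$ **generic** if $H=O\operatorname{diag}(h)O^\top$, where $O$ is Haar distributed on $SO(d)$, the vector $h$ is deterministic with zero sum and bounded entries, and $\sigma$ is bounded away from zero.

The best factorized approximation of $\pi$ has error $\Delta+\frac12\sum_a\log(1-e_a^\top He_a)$. For generic $H$ this is $\Delta-o(d)$, by (G1) in Lemma 7. We therefore call $\Delta$ the mean-field error.

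### 2.2 PAC-Bayes objective

Take the prior $\gamma$ and an empirical risk $\hat R:\mathbb R^d\to[0,1]$. With $m$ examples and coefficient $\beta$, the bound of Catoni (2007), as used by Huang et al., is an increasing affine function of
$$J(q)=\mathbb E_q\hat R+\frac{\mathrm{KL}(q\|\gamma)}{B},\qquad B=\frac m\beta .$$
Its minimum $J^*\in[0,1]$ is attained by the Gibbs posterior, which is proportional to $e^{-B\hat R}\gamma$.

### 2.3 Kronecker flows

Let $E$ have i.i.d. standard normal entries. Following Section 3.2 of Huang et al., define
$$Z_{:j}=g_A(E_{:j}),\qquad W_i=g_B(Z_i).$$
Let $\mathcal K$ be the set of laws of $W$ as $g_A$ and $g_B$ range over all diffeomorphisms.

Our lower bounds hold for a larger family $\mathcal K^+$. Here $Z$ is any random matrix with i.i.d. columns, and $W_i=g_i(Z_i)$ for arbitrary Borel injections $g_i:\mathbb R^p\to\mathbb R^p$. In particular, $\mathcal K^+$ allows entrywise shifts and scales after either map.

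## 3 Limits of Kronecker Flows

### 3.1 Gaussian targets

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$ and let $H$ be generic with $\|H\|\le\epsilon$. With probability tending to one, for both $\mathcal F=\mathcal K$ and $\mathcal F=\mathcal K^+$,*
$$\Delta-\frac{\sigma^2d}{8(1-2\epsilon)}-o(d)\le\inf_{q\in\mathcal F}\mathrm{KL}(q\|\pi)\le\Delta-\frac{(1-\epsilon)\sigma^2d}{8}+o(d).$$
*The upper bound holds for every choice of eigenvectors.*

Since $\frac{\sigma^2d}{4(1+\epsilon)}\le\Delta\le\frac{\sigma^2d}{4(1-\epsilon)}$, it follows that
$$\frac12-\frac{5\epsilon}2-o(1)\le\frac{\inf_{q\in\mathcal F}\mathrm{KL}(q\|\pi)}{\Delta}\le\frac12+\epsilon+o(1).$$
A loss of the same order persists under stronger correlation.

**Theorem 2.** *Fix $\kappa>1$. Let $H$ be generic, with $I-H$ positive definite and of condition number at most $\kappa$. There is $c>0$ such that, with probability tending to one, $\mathrm{KL}(q\|\pi)\ge cd$ for every $q\in\mathcal K^+$.*

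Both lower bounds also hold for targets with nonzero mean, because $\mathcal K^+$ is closed under translation.

### 3.2 PAC-Bayes bound minimization

Let $\phi(x)=x\log(e/x)$, with $\phi(0)=0$.

**Theorem 3.**

*(a) For all $n\ge1$, $p\ge2$, $B>0$ and Borel $\hat R:\mathbb R^d\to[0,1]$,*
$$\inf_{q\in\mathcal K}J(q)\le\phi(J^*)+\frac1p+\frac{n(1+\log^2p)}{B}.$$

*(b) For every $x\in(0,1)$ and $\delta>0$ there is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and let $B=\alpha d$. For all large comparable $n$ and $p$, there is a risk $\hat R:\mathbb R^d\to\{0,1\}$ for which some Gaussian has $J\le x+\delta$, while*
$$J(q)\ge\phi(x)-\delta\qquad\text{for every }q\in\mathcal K^+.$$

The error terms in (a) vanish in the regime of (b), so the curve $\phi$ is optimal. The gap $\phi(x)-x$ has its maximum $1/e$ at $x=1/e$.

**Where the constants come from.** The digits of one entry of $Z$ can encode a whole row of $W$. One column can therefore carry an entire correlated weight matrix. But the columns are i.i.d., so they cannot agree on which of them does this. If $y$ columns do so on average, the KL cost is paid $y$ times, and with probability about $e^{-y}$ no column does it. This leads to $\min_y(e^{-y}+xy)=\phi(x)$.

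For Gaussian targets, each column also draws a correlation strength. Every column pays for its strength, but only the strongest is used. The optimal distribution of strengths is that of an all-pay auction (Baye et al., 1996), and it gives the constant $1/2$. The lower bounds show that no other use of the two maps improves these constants.

**Scope.** Giving one column its own map removes the loss (Appendix A). Accordingly, the lower bounds do not cover column-dependent scaling of the noise *before* $g_A$, which Huang et al. use in their K-Linear model. The upper bounds do not control the size of the maps. The risk in Theorem 3(b) is a constructed worst case, and we do not claim that it arises from a standard network.

## 4 Correlation carried by one column

The main difficulty is to show that many weakly correlated columns cannot be combined into one strongly correlated matrix. We use a measure of correlation for which independent columns combine by a maximum.

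Let $z=(z_1,\dots,z_n)$ have law $\mu$ on a product of finite sets. A *field* is a random vector $D=(D_1,\dots,D_n)$ in which $D_i\in\mathbb R^p$ is a centered function of $z_i$. Define
$$\rho(\mu)=\sup\{\mathbb E\langle D,HD\rangle: D\text{ a field},\ \mathbb E|D|^2\le1\}\in[0,\|H\|].$$
This is a matrix-weighted version of maximal correlation. It tensorizes (Lemma 8), as do the classical quantity (Witsenhausen, 1975) and its multivariate relatives (Beigi and Gohari, 2016).

**Definition 1.** The law $\mu$ is *$\lambda$-independent* if $\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le\lambda\,\mathrm{KL}(\nu\|\mu)$ for every law $\nu$.

This is a hypercontractivity condition (Nair, 2014), also known as entropic independence (Anari et al., 2022). Our main technical result shows that, under this condition, correlation along a generic $H$ costs at least as much as it does for a weakly correlated Gaussian.

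**Theorem 4.** *Fix $\lambda>1$ and let $H$ be generic. With probability tending to one, every $\lambda$-independent law $\mu$ on a product of $n$ finite sets satisfies*
$$\rho(\mu)\le\tau(\mu)+o(1),\qquad \tau(\mu):=2\sigma\sqrt{\lambda\,\mathrm{TC}(\mu)/d}.$$

The law may depend on $H$, and the alphabets may be arbitrarily large. To apply the theorem, we split an arbitrary column law into $\lambda$-independent components (Lemma 9). That step uses the convex-envelope viewpoint of Nair (2014), and is in the spirit of the decompositions of Austin (2018) and Eldan (2018).

Appendix A proves the upper bounds, Appendix B proves Theorem 4, and Appendix C proves the lower bounds.

## 5 Conclusion

For one Kronecker layer with comparable sides, better row and column maps cannot close the gap to the optimal posterior. We found the remaining gap for weakly correlated generic Gaussians and for Catoni's objective in the worst case. The exact Gaussian constant under strong correlation, and generic targets with very unequal sides, remain open.

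## A Construction of the flows

Koehler et al. (2021) store information in low-order digits to prove weak universality of affine couplings. We use a related device, with row maps that preserve the prior so that the KL can be computed exactly.

**Lemma 5.** *Let $p\ge2$, and let $q_0,\dots,q_N$ have finite divergence from $\gamma$. Let $\ell_1,\dots,\ell_p$ be i.i.d. with law $w$ on $\{0,\dots,N\}$, and let $\ell_*=\max_j\ell_j$. For every Borel $V$ with $|V(W)|\le C(1+|W|^2)$,*
$$\inf_{q\in\mathcal K}\{\mathrm{KL}(q\|\gamma)+\mathbb E_qV\}\le p\sum_aw_a\mathrm{KL}(q_a\|\gamma)+\sum_a\mathbb P(\ell_*=a)\,\mathbb E_{q_a}V+np\,\mathrm{Ent}(w).$$

*Proof.* Discard labels of probability zero. By truncation and dominated convergence, we may assume that the densities $f_a=dq_a/d\gamma$ are bounded. Fix a Borel map $z\mapsto(\ell(z),X(z))$ that sends $\gamma_1$ to $w\otimes\gamma_p$. Define a bounded density with respect to $\gamma_n$ by
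$$f(z_1,\dots,z_n)=\sum_aw_a^{1-n}\,\mathbf 1\{\ell(z_1)=\dots=\ell(z_n)=a\}\,f_a(X(z_1),\dots,X(z_n)).$$
Under $f\gamma_n$, all entries share a label $a\sim w$, and given this label $(X(z_i))_i\sim q_a$. Hence
$$\mathrm{KL}(f\gamma_n\|\gamma_n)=(n-1)\mathrm{Ent}(w)+\sum_aw_a\mathrm{KL}(q_a\|\gamma).$$
Let $g(z_1,\dots,z_p)=X(z_j)$, where $j$ is the first index with the largest label. This map preserves $\gamma_p$. Let $G$ apply $g$ to every row. If the columns of $Z$ are i.i.d. with law $f\gamma_n$, all rows select the same column, so $G(Z)\sim\sum_a\mathbb P(\ell_*=a)q_a$.

It remains to pass to diffeomorphisms. For $p\ge2$, every measure-preserving Borel map of $[0,1]^p$, injective or not, is an $L^1$ limit of measure-preserving diffeomorphisms (Brenier and Gangbo, 2003). Conjugating by the Gaussian distribution function in each coordinate gives $\gamma_p$-preserving diffeomorphisms $g^{(r)}\to g$ in probability. Then $V\circ G^{(r)}\to V\circ G$ in $L^1(\gamma)$. This is clear for bounded continuous $V$, and extends to $V\in L^1(\gamma)$ because all the maps preserve $\gamma$.

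Choose uniformly bounded, smooth, positive densities $f^{(r)}\to f$ almost everywhere, each constant outside a compact set. The Knothe–Rosenblatt map from $\gamma_n$ to $f^{(r)}\gamma_n$ is a diffeomorphism. Take it as $g_A$, and take $g_B=g^{(r)}$. Since $g_B$ is invertible and preserves $\gamma_p$, the resulting law has divergence $p\,\mathrm{KL}(f^{(r)}\gamma_n\|\gamma_n)$ from $\gamma$. Both terms of the objective converge as $r\to\infty$. ∎

Using a single label shows that $\mathcal K$ is weakly dense. If the first column has its own map, we can use a single label there and give the other columns the law $\gamma_n$. The factor $p$ then disappears, and the unrestricted optimum is approached.

**Proof of the upper bound in Theorem 1.** Fix $N$. Let $q_a=\mathcal N(0,I+t_aH)$ with $t_a=(1-\epsilon)a/N$, and let $V=-\frac12\langle W,HW\rangle$. Then
$$\mathrm{KL}(q_a\|\gamma)\le\frac{t_a^2\sigma^2d}{4(1-\epsilon)},\qquad\mathbb E_{q_a}V=-\frac{t_a\sigma^2d}2.$$
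Choose $\mathbb P(\ell_1\ge a)=\log(N/a)/p$ for $1\le a\le N$. Then $p\,\mathrm{Ent}(w)=O_N(\log p)$ and $\mathbb P(\ell_*\ge a)\ge1-a/N$. Consequently
$$\frac{\mathbb E\ell_*}N\ge\frac12-\frac1{2N},\qquad\frac{p\,\mathbb E\ell_1^2}{N^2}=\sum_{a=1}^N\frac{2a-1}{N^2}\log\frac Na\le\int_0^12t\log\frac1t\,dt=\frac12.$$
By (1) and Lemma 5, the infimum is at most $\Delta-\frac{(1-\epsilon)\sigma^2d}4\left(\frac12-\frac1N\right)+O_N(n\log p)$. Let $N\to\infty$ slowly. ∎

**Proof of Theorem 3(a).** Let $q_0=\gamma$, let $q_1$ be the Gibbs posterior, and let $V=B\hat R$. Set $w_1=y/p$ with $y=\min\{\log(1/J^*),\log p\}$. Then $\mathbb P(\ell_*=0)\le e^{-y}$, $\mathbb P(\ell_*=1)\le y$, and $p\,\mathrm{Ent}(w)\le y\log(ep/y)\le1+\log^2p$. Lemma 5 gives
$$\inf_{\mathcal K}J\le e^{-y}+yJ^*+n(1+\log^2p)/B,$$
and $e^{-y}+yJ^*\le\phi(J^*)+1/p$. ∎

## B Bound on the correlation of one column

Sections B.1 and B.2 collect the tools, and Section B.3 proves Theorem 4. We repeatedly use the variational inequality
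$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu f-\log\mathbb E_\mu e^f,\tag{2}$$
which is an equality for $\nu\propto e^f\mu$. We also use the standard bound $\mathbb Ee^{\langle a,v\rangle}\le e^{|a|^2/(2r)}$ for $v$ uniform on the unit sphere of $\mathbb R^r$.

### B.1 Basic inequalities

**Lemma 6.** *Let $z\sim\mu$, where $\mu$ is $\lambda$-independent.*

*(a) For real functions $f_i(z_i)$, $\ \log\mathbb Ee^{\sum_if_i}\le\lambda^{-1}\sum_i\log\mathbb Ee^{\lambda f_i}$.*

*(b) For centered vector-valued functions $\xi_i(z_i)$, $\ \mathbb E|\sum_i\xi_i|^2\le\lambda\sum_i\mathbb E|\xi_i|^2$.*

*(c) $\sum_{i<k}I(z_i;z_k)\le\lambda\,\mathrm{TC}(\mu)$.*

*(d) $\rho(\mu)\le(\lambda-1)\|H\|+\lambda\max_i\|H_{ii}\|$.*

*Proof.* (a) Take $\nu\propto e^{\sum f_i}\mu$. The left side is at most $\sum_i[\mathbb E_\nu f_i-\lambda^{-1}\mathrm{KL}(\nu_i\|\mu_i)]$. Apply (2) to each term.

(b) Expand (a) to second order at zero, for each coordinate of the $\xi_i$.

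(c) The marginal of $\mu$ on $z_{<k}$ is $\lambda$-independent, since any competing law can be extended by the conditionals of $\mu$. Apply this to the law of $z_{<k}$ given $z_k$, and average. We get $\sum_{i<k}I(z_i;z_k)\le\lambda I(z_{<k};z_k)$. Now sum over $k$.

(d) Let $\Sigma$ be the covariance of a field, and let $A$ be its block-diagonal part. By (b), $\lambda A-\Sigma$ is positive semidefinite, and its trace is $(\lambda-1)\operatorname{tr}A$. Write $\operatorname{tr}(H\Sigma)=\lambda\operatorname{tr}(HA)-\operatorname{tr}(H(\lambda A-\Sigma))$. ∎

### B.2 Properties of a generic matrix

Fix $t\ge0$ and $b,L\ge1$. Let $[\cdot]_b$ denote clipping to $[-b,b]$, and define
$$\psi_{ik}(x,y)=t\,[\langle x,H_{ik}y\rangle]_b-\frac{t^2\sigma^2|x|^2|y|^2}{2d}.$$
For a family $\nu=(\nu_1,\dots,\nu_n)$ of laws on the ball of radius $2\sqrt{Lp}$ in $\mathbb R^p$, let $A(\nu_i)=\int xx^\top d\nu_i$ and
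$$\Psi(H,\nu)=\frac1{n^2}\sum_{i<k}\Big(\iint e^{\psi_{ik}}\,d\nu_i\,d\nu_k-1\Big).$$

**Lemma 7.** *With probability tending to one, a generic $H$ satisfies the following.*

- *(G1) $\|H_{ik}\|\le C/\sqrt n$ for all $i,k$.*
- *(G2) $\sum_{i,k}\langle x_i,H_{ik}y_k\rangle^2\le C\max_i|x_i|^2\max_k|y_k|^2$ for all $x,y\in\mathbb R^d$.*
- *(G3) $\Psi(H,\nu)\le o(1)$, uniformly over families with $\max_i\|A(\nu_i)\|\le\sqrt p$.*

*Proof.* A 1-Lipschitz function on $SO(d)$, in Frobenius norm, exceeds its mean by $u$ with probability at most $e^{-cdu^2}$ (Meckes, 2019, Theorem 5.17). The map $O\mapsto H$ is $2\|H\|$-Lipschitz. Hence every $\omega$-Lipschitz function $F$ satisfies
$$\mathbb P(F(H)>\mathbb EF(H)+u\omega)\le e^{-cdu^2}.\tag{3}$$
Also $\mathbb EH=0$.

*(G1).* Apply (3) with $u=C/\sqrt n$ to $\langle x,H_{ik}y\rangle$, where $x$ and $y$ range over a $1/4$-net of the unit sphere. There are at most $n^29^{2p}$ choices.

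*(G2).* Consider the trilinear form $\sum_{i,k}a_{ik}\langle x_i,H_{ik}y_k\rangle$ on the unit balls of the norms $\|a\|_F$, $\max_i|x_i|$ and $\max_k|y_k|$. Each of its values is a centered 1-Lipschitz function of $H$. Its supremum is at most twice its maximum over $1/6$-nets. These nets contain at most $13^{n^2+2d}\le e^{Cd}$ triples, so (3) bounds the supremum by a constant.

*(G3).* Here constants may depend on $t,b,L$. We first bound the mean. For $i\ne k$, the variable $\langle x,H_{ik}y\rangle$ has the law of $|x||y|\langle\operatorname{diag}(h)u,v\rangle$, where $(u,v)$ is a uniform orthonormal pair. This law is symmetric, so clipping can only decrease its moment generating function. Conditioning on $u$ gives
$$\mathbb E_He^{\psi_{ik}(x,y)}\le\mathbb E_u\exp\Big(\frac{t^2|x|^2|y|^2}{2d}\Big[\frac d{d-1}|\operatorname{diag}(h)u|^2-\sigma^2\Big]\Big)\le1+o(1).$$
The last bound is uniform in $x,y$: the prefactor is bounded, and the bracket is bounded and tends to zero in probability. Thus $\mathbb E_H\Psi(H,\nu)\le o(1)$ uniformly in $\nu$.

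For any matrix $Y$ we have $\iint\langle x,Yy\rangle^2d\nu_id\nu_k\le\|A(\nu_i)\|\|A(\nu_k)\|\|Y\|_F^2$. By Cauchy–Schwarz, $\Psi(\cdot,\nu)$ is therefore $C\omega(\nu)$-Lipschitz, where
$$\omega(\nu)=n^{-2}\sum_i\|A(\nu_i)\|.$$
Take an $n^{-2}$-net of the ball with at most $n^{Cp}$ points, and let $M=\lceil p^{1/4}\rceil$. There are at most $n^{CdM}$ families $\hat\nu$ of $M$-point empirical measures on the net. By (3), with probability tending to one, all of them satisfy
$$\Psi(H,\hat\nu)\le o(1)+C\sqrt{M\log n}\;\omega(\hat\nu).\tag{4}$$

Fix such an $H$, and take any $\nu$ as in (G3). Rounding to the net changes $\Psi$ and each $A(\nu_i)$ by $o(1)$. We may therefore assume that $\nu$ is supported on the net, with $\|A(\nu_i)\|\le2\sqrt p$.

Draw $M$ points from each $\nu_i$, all independently, to form $\hat\nu$. Since $\Psi$ involves only pairs of distinct rows, $\mathbb E\Psi(H,\hat\nu)=\Psi(H,\nu)$. The Gram matrix of the points drawn from $\nu_i$ has diagonal entries at most $4Lp$. Its other entries have second moment $\operatorname{tr}A(\nu_i)^2\le8Lp^{3/2}$. Bounding the off-diagonal part in Frobenius norm gives
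$$\mathbb E\|A(\hat\nu_i)\|\le\frac{4Lp+M\sqrt{8L}\,p^{3/4}}M\le Cp^{3/4}.$$
Averaging (4) over the samples yields $\Psi(H,\nu)\le o(1)+Cp^{-1/8}\sqrt{\log n}=o(1)$. ∎

### B.3 Proof of Theorem 4

Write $Q(F,G)=\mathbb E\langle F,HG\rangle$, and let $D$ be a field with $\mathbb E|D|^2\le d$. We modify $D$ until (G3) applies. In this proof $C$ does not depend on $t,b,L$.

**Step 1: bounding the rows.** Let $D^L_i$ be the centered version of $D_i\mathbf 1\{|D_i|^2\le Lp\}$. Then $|D_i^L|\le2\sqrt{Lp}$ and $\mathbb E|D^L|^2\le d$. We claim that, for $1\le L\le n$,
$$|Q(D,D)-Q(D^L,D^L)|\le CL^{-1/4}d.\tag{5}$$

Let $F$ be $D^L$ or $D^n$, and let $Y=HF$. We first show that $\mathbb E|Y_i|^4\le Cp^2$. For $g\in\mathbb R^p$, put $f_k=\langle g,H_{ik}F_k\rangle/\sqrt p$. The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. Applying Lemma 6(a) to $\pm f_k-\lambda f_k^2$ therefore gives
$$\mathbb E\exp\Big(\Big|\sum_kf_k\Big|-\lambda\sum_k(f_k^2+\mathbb Ef_k^2)\Big)\le2.$$
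Average over $g\sim\gamma_p$, and move this average into the exponent by Jensen's inequality. With (G1), we obtain
$$\mathbb E\exp\big(c|Y_i|/\sqrt p-C|F|^2/d\big)\le C.$$
The variables $|F_k|^2/d$ lie in $[0,4]$ and their means sum to at most one. By Lemma 6(a), $\mathbb Ee^{C|F|^2/d}$ is bounded. Cauchy–Schwarz now bounds $\mathbb Ee^{c|Y_i|/(2\sqrt p)}$, which proves the fourth-moment estimate.

Let $G$ be the centered version of $(D_i\mathbf 1_{\Omega_i})_i$, where $\Omega_i\subseteq\{|D_i|^2>Lp\}$. Since $\sum_i\mathbb P(\Omega_i)\le n/L$ and $Y$ is centered,
$$|Q(G,F)|^2\le d\sum_i\mathbb E[|Y_i|^2\mathbf 1_{\Omega_i}]\le Cdp\sum_i\mathbb P(\Omega_i)^{1/2}\le Cd^2L^{-1/2}.\tag{6}$$
Now take $G=D-D^n$, and write
$$Q(D,D)-Q(D^L,D^L)=Q(G,G)+2Q(G,D^n)+Q(D^n-D^L,D^n+D^L).$$
The last two terms are covered by (6). For the first, $\sum_i\mathbb E|G_i|\le2\sum_i\mathbb E|D_i|^2/\sqrt d\le2\sqrt d$. By (G1) and Lemma 6(b),
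$$|Q(G,G)|\le\frac C{\sqrt n}\,\mathbb E\Big(\sum_i|G_i|\Big)^2\le\frac{C(4+\lambda)d}{\sqrt n}.$$
This proves (5).

**Step 2: removing large eigenvalues.** Fix $L$ and let $F=D^L$. Let $\Pi_i$ project onto the eigenspaces of $\operatorname{Cov}(F_i)$ with eigenvalue above $\sqrt p$. Its rank is at most $4L\sqrt p$. Put $X_i=(I-\Pi_i)F_i$ and $G=F+X$, so that $Q(F,F)-Q(X,X)=Q(F-X,G)$. By Cauchy–Schwarz and Lemma 6(b),
$$|Q(F-X,G)|^2\le\lambda d\sum_{i,k}\mathbb E|\Pi_iH_{ik}G_k|^2\le CL^2dp^{3/2}=o(d^2).$$
For the second inequality, choose an orthonormal basis of the range of each $\Pi_i$. Then apply (G2) at most $4L\sqrt p$ times, using $|G_k|^2\le16Lp$.

The laws of the $X_i$ now satisfy the hypothesis of (G3), and $\mathbb E|X|^2\le d$.

**Step 3: testing pairs of rows.** Let $f_{ik}=\langle X_i,H_{ik}X_k\rangle$. By (G2), $\sum_{i,k}f_{ik}^2\le CL^2d$ at every outcome. Hence
$$\sum_i|f_{ii}|=o(d),\qquad\sum_{i,k}|f_{ik}-[f_{ik}]_b|\le CL^2d/b.$$
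Lemma 6(b) also gives $\mathbb E|X|^4\le d^2+16\lambda L^2np^2=(1+o(1))d^2$.

Apply (2) to the joint law of $(z_i,z_k)$ and the product of its marginals, with test function $\psi_{ik}(X_i,X_k)$. Using $\log u\le u-1$, Lemma 6(c) and (G3), we get
$$\lambda\,\mathrm{TC}(\mu)\ge\sum_{i<k}\mathbb E\psi_{ik}(X_i,X_k)-o(n^2)\ge\frac t2Q(X,X)-\frac{t^2\sigma^2d}4-\frac{CtL^2d}b-o(d).$$
Combine the three steps and take the supremum over $D$:
$$\frac{\lambda\,\mathrm{TC}(\mu)}d\ge\frac{t\rho(\mu)}2-\frac{t^2\sigma^2}4-Ct\Big(L^{-1/4}+\frac{L^2}b\Big)-o(1).$$
The first two terms are maximized at $t=\rho(\mu)/\sigma^2$, which lies in a fixed bounded interval. Use a fine finite grid in that interval, then take $L$ large, and then $b$ large. For every fixed $\delta>0$, with probability tending to one, all $\lambda$-independent $\mu$ satisfy $\lambda\,\mathrm{TC}(\mu)/d\ge\rho(\mu)^2/(4\sigma^2)-\delta$. Letting $\delta\to0$ slowly proves the theorem. ∎

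## C Lower bounds

### C.1 Reduction to one column

**Lemma 8.** *Suppose a random matrix has independent finite-valued columns with laws $\mu_1,\dots,\mu_p$, and $X_i\in\mathbb R^p$ is a function of its $i$th row. Then*
$$\operatorname{tr}(H\operatorname{Cov}X)\le\max_j\rho(\mu_j)\cdot\operatorname{tr}\operatorname{Cov}X.$$

*Proof.* Let $D^{(j)}$ be the martingale differences of $X$ as the columns are revealed. By independence, $D_i^{(j)}$ depends only on the first $j$ entries of row $i$. Given the earlier columns, $D^{(j)}$ is therefore a field for $\mu_j$. Thus $\mathbb E\langle D^{(j)},HD^{(j)}\rangle\le\rho(\mu_j)\mathbb E|D^{(j)}|^2$. Sum over $j$, using that distinct differences are uncorrelated. ∎

Let $W\sim q\in\mathcal K^+$, with underlying matrix $Z$. A *rounding* $\hat Z$ is obtained by applying a finite-valued Borel map to each entry of $Z$. Since $g_i$ is injective, $\hat Z_i$ is a function of $W_i$. By martingale convergence, any square-integrable function $X_i$ of $Z_i$ is approximated in $L^2$ by $\mathbb E[X_i|\hat Z_i]$ when the rounding is fine enough.

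**Lemma 9.** *Let $q\in\mathcal K^+$ with $\mathrm{KL}(q\|\gamma)<\infty$. Fix a rounding, a set $P$ of rows, and $\theta\in(0,1)$, and put $\lambda=1/(1-\theta)$. There is a finite-valued $S=(S_1,\dots,S_p)$ with the following properties.*

*(a) The pairs $(Z_{:j},S_j)$ are i.i.d., and $S$ determines $\hat Z_i$ for $i\in P$.*

*(b) The law $\mu_s$ of $\hat Z_{:j}$ given $S_j=s$ is $\lambda$-independent.*

*(c) Let $q_S$ be the law of $W$ given $S$, with row marginals $q_{S,i}$. Let $\tau_j=\tau(\mu_{S_j})$ and $\Xi=\sum_{i\notin P}\mathbb E\,\mathrm{KL}(q_{S,i}\|\gamma_p)$. Then*
$$\mathrm{KL}(q\|\gamma)\ge\frac{(1-\theta)d}{4\sigma^2}\sum_j\mathbb E\tau_j^2+\theta\,\Xi.\tag{7}$$

*(d) If $P$ is empty, then $\lambda I(W;S)\le\sum_iI(W_i;S)$.*

*Proof.* Let $S_j^0=(\hat Z_{ij})_{i\in P}$, and let $\mu$ be the law of $\hat Z_{:j}$ given a value of $S_j^0$. Define
$$\Phi(\nu)=\sum_i\mathrm{Ent}(\nu_i)-\lambda\,\mathrm{Ent}(\nu).$$
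Choose a finite mixture $\mu=\sum_sw_s\mu_s$, with positive weights, that minimizes $\sum_sw_s\Phi(\mu_s)$. A minimizer exists by compactness and Carathéodory's theorem. Draw the component from its conditional law given $\hat Z_{:j}$, independently for each $j$. Let $S_j$ record this component together with $S_j^0$. This gives (a).

For $\nu\ll\mu_s$ and small $u>0$, we can split $\mu_s=u\nu+(1-u)\nu'$. This changes the objective by
$$w_su\Big[\lambda\,\mathrm{KL}(\nu\|\mu_s)-\sum_i\mathrm{KL}(\nu_i\|\mu_{s,i})\Big]+O(u^2).$$
By minimality the bracket is nonnegative, which is (b).

Comparison with the one-term mixture gives $\lambda I(\hat Z_{:j};S_j|S_j^0)\le\sum_{i\notin P}I(\hat Z_{ij};S_j|S_j^0)$. Sum over the independent columns and apply data processing on both sides:
$$\lambda I(W;S|S^0)\le\sum_{i\notin P}I(\hat Z_i;S|S^0)\le\sum_{i\notin P}I(W_i;S)\le\Xi.\tag{8}$$
This includes (d). All terms are finite because $S$ is finite-valued.

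Let $W'=(W_i)_{i\notin P}$, and let $\gamma'$ be the standard Gaussian on these rows. Since $S^0$ is a function of the other rows, the chain rule and convexity give $\mathbb E\,\mathrm{KL}(\mathrm{law}(W'|S^0)\|\gamma')\le\mathrm{KL}(q\|\gamma)$. Conditioning further on $S$ adds $I(W';S|S^0)$. By (8),
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(W'|S)\|\gamma')\le\mathrm{KL}(q\|\gamma)+\Xi/\lambda.$$
The left side equals $\Xi+\mathbb E\,\mathrm{TC}(\mathrm{law}(W'|S))$. Rounding each row cannot increase total correlation. Given $S$, the rounded columns are independent and their entries in $P$ are constant. So the left side is at least $\Xi+\sum_j\mathbb E\,\mathrm{TC}(\mu_{S_j})$. Rearranging gives (7). ∎

From now on we work on the events of Lemma 7 and Theorem 4. Put $\rho_S=\max_j\rho(\mu_{S_j})$ and $\tau_*=\max_j\tau_j$. If each $X_i$ is a function of $\hat Z_i$, Lemma 8 and Theorem 4 give
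$$\operatorname{tr}(H\operatorname{Cov}(X|S))\le\rho_S\operatorname{tr}\operatorname{Cov}(X|S),\qquad\rho_S\le\tau_*+o(1).\tag{9}$$
Because the columns share one law, the $\tau_j$ are i.i.d.

**Lemma 10.** *For $p\ge2$, i.i.d. bounded $\tau_1,\dots,\tau_p\ge0$, and $a,b>0$,*
$$2a\,\mathbb E\tau_*-b\sum_j\mathbb E\tau_j^2\le\frac p{2p-1}\cdot\frac{a^2}b.$$

*Proof.* By scaling, take $a=b=1$. If $F$ is the common distribution function, the left side equals
$$2\int_0^\infty\big[1-F(t)^p-pt(1-F(t))\big]dt.$$
The integrand is nonpositive for $t\ge1$. For $t<1$ it is maximized at $F(t)=t^{1/(p-1)}$, where it equals $1-pt+(p-1)t^{p/(p-1)}$. Integrating over $[0,1]$ gives the claim. ∎

### C.2 Proof of the lower bound in Theorem 1

Let $q\in\mathcal K^+$ have finite divergence from $\pi$. Apply Lemma 9 with $P$ empty and $\theta=\epsilon$. Put $\eta=\lambda-1=\epsilon/(1-\epsilon)<1$. By Lemma 6(d) and (G1), $\rho_S/\epsilon\le\eta+o(1)$.

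Let $\bar W=\mathbb E[W|S]$ and $v=\operatorname{tr}\operatorname{Cov}(W|S)/d$. The quadratic form $X\mapsto\mathbb E\operatorname{tr}((H-\rho_SI)\operatorname{Cov}(X|S))$ has norm at most $2\epsilon$ on $L^2$, whatever $S$ is. By (9), it is nonpositive at $X_i=\mathbb E[W_i|\hat Z_i]$. For a fine enough rounding, therefore,
$$\mathbb E\langle W,HW\rangle\le\epsilon\,\mathbb E|\bar W|^2+d\,\mathbb E[\rho_Sv]+1.$$
An isotropic Gaussian maximizes entropy for a given total variance, so
$$\Xi\ge\tfrac12\mathbb E|\bar W|^2+\tfrac d2\,\mathbb E[v-1-\log v].$$
Substitute these bounds and (7) into (1). The terms in $\bar W$ cancel, leaving
$$\mathrm{KL}(q\|\pi)\ge\Delta+\frac{(1-\epsilon)d}{4\sigma^2}\sum_j\mathbb E\tau_j^2+\frac d2\,\mathbb E\big[\epsilon(v-1-\log v)-\rho_Sv\big]-1.$$
The minimum of the bracket over $v>0$ is $\epsilon\log(1-\rho_S/\epsilon)$. Since $-\log(1-u)\le u/\sqrt{1-u}$ on $[0,1)$, this minimum is at least $-\tau_*/\sqrt{1-\eta}-o(1)$. Hence
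$$\mathrm{KL}(q\|\pi)\ge\Delta-\frac d4\Big[\frac{2\,\mathbb E\tau_*}{\sqrt{1-\eta}}-\frac{1-\epsilon}{\sigma^2}\sum_j\mathbb E\tau_j^2\Big]-o(d).$$
Lemma 10 and the identity $(1-\eta)(1-\epsilon)=1-2\epsilon$ complete the proof. ∎

### C.3 Proof of Theorem 2

Let $\Sigma=(I-H)^{-1}$. Its eigenvalues lie in $[1/\kappa,\kappa]$. We use two known inequalities:
$$\mathcal W_2(\nu,\pi)^2\le2\kappa\,\mathrm{KL}(\nu\|\pi),\qquad\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le\kappa\,\mathrm{KL}(\nu\|\pi).\tag{10}$$
The first is the transport inequality of Talagrand (1996) for the quadratic Wasserstein distance. For the second, note that $\Sigma\preceq\kappa\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. Under this condition, Theorem 1(i) of Chen et al. (2015) gives $\mathbb E_\pi\prod_if_i(W_i)\le\prod_i(\mathbb E_{\pi_i}f_i^\kappa)^{1/\kappa}$ for all nonnegative $f_i$. Take $f_i=(d\nu_i/d\pi_i)^{1/\kappa}$ and apply (2).

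Suppose that $q\in\mathcal K^+$ has $\mathrm{KL}(q\|\pi)=\delta d$ with $\delta\le1$. By (10) and (1), $\mathrm{KL}(q\|\gamma)\le Cd$. Choose a rounding for which $X_i=\mathbb E[W_i|\hat Z_i]$ satisfies $\mathbb E|W-X|^2\le1$. Apply Lemma 9 with $P$ empty and $\lambda=2\kappa$. Then
$$2\kappa I(W;S)\le\sum_i\mathbb E\,\mathrm{KL}(q_{S,i}\|\pi_i)\le\kappa\,\mathbb E\,\mathrm{KL}(q_S\|\pi)=\kappa\big(\delta d+I(W;S)\big).$$
Thus $\mathbb E\,\mathrm{KL}(q_S\|\pi)\le2\delta d$, and $\mathbb E\,\mathcal W_2(\mathrm{law}(X|S),\pi)^2\le8\kappa\delta d+2$.

Put $r=\sigma^2/\kappa^2$. Since $\sum_ah_a=0$, we have $\operatorname{tr}(H\Sigma)=\sum_ah_a^2/(1-h_a)\ge r\operatorname{tr}\Sigma$. If a law is within $\sqrt{c_1d}$ of $\pi$ in $\mathcal W_2$, with $c_1\le1$, replacing $\Sigma$ by its covariance changes these two traces by at most $C\sqrt{c_1}\,d$. Choose $c_1$ small enough. Whenever $\mathrm{law}(X|S)$ is this close to $\pi$, (9) forces $\rho_S\ge r/2$, and hence $\tau_*>r/3$. By Markov's inequality,
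$$\mathbb P(\tau_*\le r/3)\le8\kappa\delta/c_1+o(1).$$
On the other hand, (7) shows that $y=p\,\mathbb P(\tau_1>r/3)$ is at most a constant $C$. Therefore
$$\mathbb P(\tau_*\le r/3)=(1-y/p)^p\ge e^{-C}-o(1).$$
The two bounds force $\delta\ge c$. ∎

### C.4 Proof of Theorem 3(b)

Choose $\theta\in(0,1/2)$ so small that $x'=(1-2\theta)^3x$ satisfies $\phi(x')\ge\phi(x)-\delta/3$. Let $H$ be generic with equally many eigenvalues $1$ and $-1$, and one zero if $d$ is odd. Then $\sigma\le1$ and $\sigma\to1$. Fix a realization for which (G1), (G2) and Theorem 4 hold, with $\lambda=1/(1-\theta)$.

Put $s=2\sqrt{\alpha x}$, so that $s^2d/4=xB$. Define
$$U_i=\sqrt p\,\frac{W_i}{|W_i|},\qquad\mathcal E(U)=\frac{\langle U,HU\rangle}d,\qquad\hat R(W)=\mathbf 1\{\mathcal E(U)<s\},$$
with $U_i=0$ if $W_i=0$.

**A good Gaussian.** Take $\mathcal N(0,I+s(1+s)H)$. Its divergence from $\gamma$ is at most $xB(1+O(s))$. Under this law, $\mathcal E(W)\to s(1+s)$ in probability. By (G1),
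$$\mathbb E|U_i-W_i|^2\le\mathbb E(|W_i|^2-p)^2/p=O(1).$$
Hence $\mathcal E(U)$ has the same limit, and the risk tends to zero. So $J\le x+\delta$ when $\alpha_0$ is small and $d$ is large.

**Every flow.** Let $q\in\mathcal K^+$. We may assume $J(q)\le1$, so that $\mathrm{KL}(q\|\gamma)\le B$. Choose a rounding for which $X_i=\mathbb E[U_i|\hat Z_i]$ satisfies $\mathbb E|U-X|^2\le1$. Note that $|X_i|\le\sqrt p$.

We first find a few rows that nearly determine $\mathcal E(X)$. Conditioning on them is a form of pinning (Raghavendra and Tan, 2012). Sample $\lceil\sqrt n\rceil$ independent uniform pairs $(i,k)$, and average $\frac{n^2}d\langle X_i,H_{ik}X_k\rangle$ over them. Given $X$, this estimates $\mathcal E(X)$ without bias, and by (G2) its variance is at most $C/\sqrt n$. Some fixed choice of pairs therefore has mean squared error $o(1)$ under $q$. Let $P$ be the set of rows in these pairs, and apply Lemma 9.

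The estimator is a function of $S$, so $\mathcal E(U)-\mathbb E[\mathcal E(X)|S]\to0$ in $L^2$. Writing $\bar X=\mathbb E[X|S]$, we get from (9) that
$$\mathbb E[\mathcal E(X)|S]\le|\bar X|^2/d+\tau_*+o(1).$$
Under $\gamma_p$, the vector $U_i$ is uniform on the sphere of radius $\sqrt p$. So (2) gives $|\mathbb E_\nu U_i|^2\le2\,\mathrm{KL}(\nu\|\gamma_p)$ for every $\nu$. By (7),
$$\mathbb E|\bar X|^2\le2+2p|P|+4\Xi\le4B/\theta+o(d).$$
Markov's inequality gives $\mathbb P(|\bar X|^2>\theta sd)\le s/(x\theta^2)+o(1)$. Consequently
$$\mathbb E_q\hat R\ge\mathbb P\big(\tau_*\le(1-2\theta)s\big)-\frac s{x\theta^2}-o(1).$$

Let $y=p\,\mathbb P(\tau_1>(1-2\theta)s)$. By (7), $\mathrm{KL}(q\|\gamma)/B\ge x'y$. In particular $y\le1/x'$, so the probability in the last display is $(1-y/p)^p=e^{-y}-o(1)$. We conclude that
$$J(q)\ge e^{-y}+x'y-\frac s{x\theta^2}-o(1)\ge\phi(x')-\frac s{x\theta^2}-o(1).$$
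For small $\alpha_0$ and large $d$, this is at least $\phi(x)-\delta$. ∎
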